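# Constant Integrality Gaps for Lower-Bounded (Connected) Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

In lower-bounded facility location, every open facility must serve a prescribed minimum number of clients. The standard LP relaxation has an unbounded integrality gap, and the known ways of rounding it violate the bounds. We give an explicit relaxation with a constant gap, for metric costs and arbitrary non-uniform lower bounds. Its constraints are exponential in number and do not depend on the costs. A polynomial-time round-or-cut algorithm finds a solution that meets every bound and costs a constant times the LP optimum.

We extend this to facilities that also have a common capacity $U$ and must be joined by a core tree. If all lower bounds are at most $U/2$, we obtain a constant gap with no violation, for every value of the core cost multiplier.

**Keywords and phrases** Facility Location; Lower Bounds; Integrality Gap; LP Rounding

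## 1 Introduction

An instance of *lower-bounded facility location* (**LBFL**) has an integer-valued metric $c$ on a set $V$, facilities $F\subseteq V$, and $n$ clients $D\subseteq V$. Facility $i$ has an opening cost $\mu_i\in\mathbb Z_{\ge0}$ and a lower bound $L_i\in\mathbb Z_{\ge0}$. A solution opens a set $I\subseteq F$ and chooses $\sigma:D\to I$ with $|\sigma^{-1}(i)|\ge L_i$ for all $i\in I$. Its cost is $\sum_{i\in I}\mu_i+\sum_j c(j,\sigma(j))$.

In *connected lower- and upper-bounded facility location* (**C-LUFL**), an open facility may serve at most $U$ clients. We must also buy a Steiner tree containing $I$, at $M\ge0$ per unit length. Setting $M=0$ removes the connectivity requirement.

Friggstad, Rezapour and Salavatipour [6] rounded the standard LPs for these problems, violating the bounds by constant factors. They raised two questions that we address. First, does **LBFL** have a true LP-based approximation, like that of An, Singh and Svensson [3] for capacitated facility location (**CFL**)? Second, can **C-LUFL** be handled when $M=\omega(U)$, where the cut relaxation suffers from the same weakness as for $k$-MST?

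**Related Work.** For uniform lower bounds, Svitkina [16] gave a 448-approximation, which Ahmadian and Swamy [2] improved to 82.6. Li [13] obtained a 4000-approximation for general lower bounds. These algorithms start from a bicriteria solution and reduce to **CFL**. They do not give a relaxation of **LBFL** against which the cost is bounded.

Kolliopoulos and Moysoglou [12] showed that a wide class of configuration-type relaxations has unbounded gap for both **CFL** and **LBFL**. For **CFL**, a constant gap was later achieved in [3]. To our knowledge, no comparable relaxation was known for **LBFL**. The algorithms of [6, 8, 10] for two-sided bounds all violate at least one bound.

**Our Results and Techniques.** Our main result answers the first question.

► **Theorem 1.** *For metric **LBFL** with arbitrary lower bounds, the relaxation (LP-LBFL) of Section 2 has integrality gap at most 2200. A solution that meets all bounds and costs at most 2200 times the LP optimum can be found in polynomial time.*

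► **Theorem 2.** *For metric **C-LUFL** with a uniform capacity $U$, lower bounds $L_i\le U/2$ and any $M\ge0$, the relaxation (LP-C-LUFL) has integrality gap bounded by an absolute constant. A solution within a constant factor of the LP optimum, violating no bound, can be found in polynomial time.*

For general $L_i\le U$, apply Theorem 2 with the bounds $\min\{L_i,\lfloor U/2\rfloor\}$. The loads then lie in $[\lfloor L_i/2\rfloor,U]$, which gives the bicriteria guarantee sought in the second question. We have not optimized the constants. As in [3], we do not claim that the LPs can be solved exactly. We use the round-or-cut method [5].

In **CFL**, a shortage is repaired by opening a facility, an event that has its own LP variable. In **LBFL**, it is repaired when a whole region has no open facility with a large lower bound, and this event has no variable. We measure it through a single *witness* client in each region. The facility serving the witness certifies how many clients the region needs. The witness's assignment variables then act as a distribution over ways of lowering that need, and a multicommodity flow constraint forces the LP to pay for them.

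We build on several earlier ideas:

- Flow constraints indexed by partial assignments, and testing them at a maximum flow with doubled capacities, are from [3].
- The clustering is from [6].
- Treating a reduced requirement as capacity, and repairing closed regions along nearest neighbours, are from [16, 13].

## 2 LP Relaxations and Preliminary Steps

Variable $y_i$ indicates that $i$ is open, and $x_{ij}$ that $i$ serves $j$. Write $x_j(S)=\sum_{i\in S\cap F}x_{ij}$.

► **Definition 3.** A *plan* consists of a set $A\subseteq D$ of *witnesses*, disjoint *territories* $P_a\subseteq F$ and *targets* $\tau_a\in\{0,\dots,n\}$ for $a\in A$, and numbers $g_{ja}\ge0$ with $\sum_a g_{ja}\le1$ and $\sum_j g_{ja}\le\tau_a$. It is *integral* if $g$ is. Define the *deficit*, *requirement* and *relief* by
$$d_a=\tau_a-\sum_j g_{ja},\qquad q_{ia}=\begin{cases}L_i&i\in P_a\\0&i\notin P_a,\end{cases}\qquad r_{ia}=\max\{\tau_a-q_{ia},0\}.$$
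The plan's network has a node for each witness, a separate node for each client, and a sink $t$. Its arcs are as follows.

| Arc | Capacity |
|---|---|
| witness $a\to$ client $j$ | $x_j(P_a)$ |
| client $j\to$ witness $b$ | $g_{jb}$ |
| client $j\to t$ | $1-\sum_b g_{jb}$ |
| *relief arc* $(b,i)$ from witness $b$ to $t$, for each $i\in F$ | $r_{ib}x_{ib}$ |

The plan is *routable* if all witnesses $a$ can simultaneously send $d_a$ units to $t$, with commodity $a$ using at most $d_a x_{ib}$ of each relief arc $(b,i)$.

The relaxation (LP-LBFL) minimizes $\sum_i\mu_iy_i+\sum_{i,j}c(i,j)x_{ij}$ subject to
$$x_j(F)=1\quad\forall j,\tag{1}$$
$$0\le x_{ij}\le y_i\le1\quad\forall i,j,\tag{2}$$
$$L_iy_i\le\sum_jx_{ij}\quad\forall i,\tag{3}$$
$$\text{every integral plan is routable.}\tag{4}$$

Consider the gap example of [6]: two facilities with bound $L$, each collocated with $L-1$ clients, and each client sending $1/L$ to the far facility. Take one witness per location with target $L$, and let $g$ assign every client locally. Each deficit is 1, but a commodity can deliver only $2/L$ to $t$. So (4) excludes this point when $L>2$.

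For **C-LUFL**, fix a root $v_0$ that the tree must contain. We try every $v_0\in F$. Add a variable $z_e\in[0,1]$ for each edge, and add $MZ$ to the objective, where $Z=\sum_ec_ez_e$. Let $\partial S$ denote the edges leaving $S$.

A *preassignment* is a vector $g_{ij}\ge0$ with $\sum_ig_{ij}\le1$ and $\sum_jg_{ij}\le U$. Put $d_j=1-\sum_ig_{ij}$. Its network has arcs $j\to i$ of capacity $x_{ij}$, arcs $i\to j$ of capacity $g_{ij}$, and arcs $i\to t$ of capacity $(U-\sum_jg_{ij})y_i$. It is *routable* if all clients $j$ can simultaneously send $d_j$ units to $t$, so that the amounts $\phi_{ji}$ of commodity $j$ on the arcs $i\to t$ satisfy
$$\phi_{ji}\le d_jy_i,\qquad \sum_{i\in S}\phi_{ji}\le d_j\,z(\partial S)\quad\forall S\subseteq V\setminus\{v_0\}.$$
This is the constraint of [3] with a cut condition added for each commodity. The relaxation (LP-C-LUFL) consists of (1)–(4) and
$$z(\partial S)\ge x_j(S),\quad z(\partial S)\ge y_i\qquad\forall S\subseteq V\setminus\{v_0\},\ j\in D,\ i\in S\cap F,\tag{5}$$
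$$\text{every integral preassignment is routable.}\tag{6}$$

► **Lemma 4.** *Both programs are LP relaxations of their problems. Given a point and a plan or preassignment, possibly fractional, that is not routable there, we can find in polynomial time a violated inequality that is valid for the LP. Its encoding length is polynomial in the instance size. (Proof in the appendix.)*

### 2.1 Rounding Lemmas

Let $C_j=\sum_ic(i,j)x_{ij}$ and $C=\sum_jC_j$.

**Algorithm 1: Clustering.** Scan the clients by nondecreasing $C_j$. If an existing center is within distance $32C_j$ of $j$, call one such center $\delta(j)$. Otherwise make $j$ a center and set $\delta(j)=j$. Let $A$ be the set of centers. If $|A|\ge2$, let $\rho_a$ be the distance from $a$ to the nearest other center, and set $P_a=\{i\in F:c(i,a)\le\rho_a/4\}$.

We have $C_{\delta(j)}\le C_j$ and $\rho_a>32C_a$, and the sets $P_a$ are disjoint.

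► **Lemma 5.** *Suppose $|A|\ge2$. For all $a,b\in A$, $i\in P_a$ and $j\in D$:*

1. $x_a(F\setminus P_a)\le4C_a/\rho_a<1/8$.
2. $c(j,a)\le2c(i,j)+32C_j$ *and* $C_a\le c(i,j)/24+4C_j/3$.
3. $c(a,b)\le2c(j,P_a)+2c(j,P_b)$.

**Proof.** Part 1 is Markov's inequality. Part 2 is immediate if $\delta(j)=a$. Otherwise,
$$c(i,j)+32C_j\ge c(i,\delta(j))\ge 3\rho_a/4\ge\max\{3c(i,a),24C_a\},$$
which gives both bounds. For part 3 with $a\ne b$, use $c(a,b)\le c(j,P_a)+c(j,P_b)+(\rho_a+\rho_b)/4$ and $\rho_a,\rho_b\le c(a,b)$. ◀

The next lemma selects the constraint that we test.

► **Lemma 6.** *Let $Y,Y'$ be the sides of a bipartite graph with node budgets and edge weights $\xi\ge0$. We can compute a fractional matching $\hat g\le2\xi$ within the budgets, and a node set $R$, such that:*

1. *All nodes of $Y\setminus R$ and $Y'\cap R$ are saturated.*
2. *$\hat g=2\xi$ on edges between $Y\cap R$ and $Y'\setminus R$. We call these edges* exits.
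3. *$\hat g=0$ on edges between $Y\setminus R$ and $Y'\cap R$.*

*Part 1 remains true if $\hat g$ is set to zero on the exits.*

**Proof.** Take a maximum flow from $Y$ to $Y'$, and let $R$ be the source side of a minimum cut. No exit touches a node listed in part 1. ◀

We also need to round a capacitated instance whose opening variables are small. The following is a variant of the bicriteria theorem of [1]. The appendix gives a self-contained proof.

► **Lemma 7.** *Consider demands $e_a>0$ and sites $o$ in a metric $c$. Site $o$ has capacity $u_o>0$, cost $f_o\ge0$ and weight $0\le w_o\le1/4$. Suppose $\phi\ge0$ satisfies*
$$\sum_o\phi_{ao}=e_a,\qquad\phi_{ao}\le2e_aw_o,\qquad\sum_a\phi_{ao}\le u_ow_o.$$
*In polynomial time we can open a set of sites and fractionally assign all demand within their capacities, at total cost at most $32\sum_of_ow_o+14\sum_{a,o}c(a,o)\phi_{ao}$.*

The last lemma follows the approach to connectivity in [9, 6]. It is also proved in the appendix.

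► **Lemma 8.** *Give the clients weights $e_j>0$. Suppose $x\ge0$ satisfies (1), $x_{ij}\le y_i$, and $x_j(S)\le z(\partial S)$ whenever $v_0\notin S$. Then:*

1. *$\sum_ix_{ij}c(v_0,i)\le Z$ for each $j$.*
2. *If $|A|\ge2$, then $v_0$ and any choice of at most one facility from each $P_a$ can be joined by a tree of length $O(Z)$.*
3. *Ignoring loads, we can open facilities from the support of $x$, join them to $v_0$, and assign all clients at cost $O(\sum_i\mu_iy_i+\sum_je_jC_j+MZ)$. If $|A|=1$, one facility is opened.*

## 3 An LP-Based Algorithm for LBFL

Fix $(x,y)$ satisfying (1)–(3), put $\Phi=\sum_i\mu_iy_i$, and run Algorithm 1.

Suppose first that $A=\{a\}$. By (2) and (3), every $i$ with $x_{ia}>0$ has $L_i\le n$. Open the one minimizing $\mu_i+n\,c(a,i)$ and assign all clients to it. This costs at most $\Phi+33C$. From now on, assume $|A|\ge2$.

**Algorithm 2: LBFL rounding**

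**Step 1:** Use the centers as witnesses and the sets $P_a$ as territories. Let $\tau_a$ be the least integer $s$ with $x_a(\{i:q_{ia}\le s\})\ge1/4$.

**Step 2:** Apply Lemma 6 to $Y=A$ with budgets $\tau_a$, and $Y'=D$ with budgets 1, using $\xi_{aj}=x_j(P_a)$. Let $g$ be $\hat g$ with the exits set to zero. If this plan is not routable, return a violated inequality.

**Step 3:** Round the flow to choose one *option* $i(a)\in F$ for each center, and give $a$ at least $q_{i(a)a}$ clients (Lemma 10).

**Step 4:** Place the remaining clients and open facilities (Lemma 11).

An option outside $P_a$ means that we intend to open nothing in $P_a$. Let $n_a=|\delta^{-1}(a)|$ and $X_a=\sum_jx_j(P_a)$. Define the *price* of an option, and the total fractional price, by
$$p_{ia}=\begin{cases}\mu_i+n_a\,c(i,a)&i\in P_a\\ \tfrac54\tau_a\rho_a&i\notin P_a,\end{cases}\qquad\Pi=\sum_{a\in A}\sum_ix_{ia}p_{ia}.$$
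Lemma 5 gives
$$\sum_{j,a}x_j(P_a)c(j,a)\le34C,\qquad\sum_aX_aC_a\le\tfrac{11}8C.\tag{7}$$

► **Lemma 9.** *The following hold.*

1. $x_a(\{i:r_{ia}>0\})<1/4$ *and* $X_a\ge3\tau_a/4$.
2. $\Pi\le\Phi+10.5\,C$.
3. *Each center $a$ has a* default *facility in $P_a$ with lower bound at most $\tau_a$, and the defaults have total price at most $8\Pi$.*

**Proof.** The first bound holds by the minimality of $\tau_a$. By (2) and (3), it implies $X_a\ge\sum_iq_{ia}x_{ia}\ge3\tau_a/4$.

Options inside territories contribute at most $\Phi+\sum_an_aC_a\le\Phi+C$ to $\Pi$. By Lemma 5(1) and (7), the others contribute at most
$$\sum_a5\tau_aC_a\le\tfrac{20}3\sum_aX_aC_a\le9.5\,C.$$

The facilities in $P_a$ with $L_i\le\tau_a$ have $x_a$-mass at least $1/4-1/8$. Choose one of least price as the default. ◀

A *partial assignment* is a vector $h_{ja}\ge0$ with $\sum_ah_{ja}\le1$. Its cost is $H=\sum_{j,a}c(j,a)h_{ja}$.

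► **Lemma 10.** *If the plan of Step 2 is routable, we can find options $i(a)$ and a partial assignment with $\sum_jh_{ja}\ge q_{i(a)a}$ for all $a$, such that*
$$\Pi'+4H\le128\,\Pi+608\,C.$$
*Here $\Pi'$ is the total price of the chosen options that are not defaults.*

**Proof.** Decompose the flow into paths. Only witnesses in $R$ have positive deficits. A client in $R$ has no capacity to $t$, and its other usable arcs lead to witnesses in $R$. So every path stays in $R$ until it takes an exit or a relief arc from some witness $b$. Stop it at $b$.

Let $T_{\rm ex}$ and $T_{\rm rel}$ be the sums, over the two kinds of paths, of the path's value times the distance from its source to $b$. The arcs $a\to j$ and $j\to a$ together carry at most $3x_j(P_a)$. By Lemma 5(3),
$$T_{\rm ex}+T_{\rm rel}\le6\sum_{j,a}x_j(P_a)c(j,P_a)\le6C.\tag{8}$$

*Doubling the exits.* Let $\varepsilon_b$ be the total $\xi$-weight of the exits at $b$. If commodity $a$ sends at least $d_a/2$ through exits, scale those paths up to total value $d_a$ and discard its relief paths. Otherwise keep all its paths, and let $e_a>d_a/2$ be the value of its relief paths. The exit paths stopping at $b$ now have total value at most $2\varepsilon_b$.

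*Turning options into sites.* Fix $b$ and consider its options with $r_{ib}x_{ib}>0$. Round their prices up to powers of two, leaving zero prices unchanged. Let $f_1<\dots<f_m$ be the resulting values. Let $R_k$ be the largest relief of an option with rounded price at most $f_k$, and put $R_0=0$.

For each $k$ with $R_k>R_{k-1}$, create a site at $b$ with capacity $u_k=R_k-R_{k-1}$ and cost $f_k$. Its weight $w_k$ is the $x_b$-mass of the considered options with rounded price at least $f_k$. By Lemma 9, $w_k<1/4$. Summing geometric series gives $\sum_of_ow_o\le4\Pi$ over all sites.

Split the flow on a relief arc of rounded price $f_k$ among the sites $k'\le k$, in proportions $u_{k'}/R_k$. The arc's relief is at most $R_k$, so site $k'$ receives at most $u_{k'}w_{k'}$ in total. From commodity $a$ it receives at most $d_aw_{k'}\le2e_aw_{k'}$.

Apply Lemma 7 in the metric $4c$. If $T$ is the assignment cost of its output in the metric $c$, then
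$$(\text{cost of the open sites})+4T\le128\,\Pi+56\,T_{\rm rel}.\tag{9}$$
If no site at $b$ opens, choose the default. Otherwise, let $k$ be the largest open index, and choose an option of relief $R_k$ and price at most $f_k$. This relief is at least the total capacity opened at $b$. Thus $\Pi'$ is at most the cost of the open sites.

*Moving clients.* Start from $\hat g$, which costs at most $68C$ by (7) and gives $b$ exactly $\tau_b-d_b+2\varepsilon_b$ clients. For each exit path from $a$ stopping at $b$, ship its value from $b$ to $a$. Do the same for each amount of demand $e_a$ assigned to a site at $b$.

Center $b$ receives $d_b$. It sends at most $2\varepsilon_b$ plus the capacity opened at $b$. Its final amount is therefore at least $q_{i(b)b}\ge0$. Since all final amounts are nonnegative, shortcutting the shipments realizes them as a partial assignment with $H\le68C+2T_{\rm ex}+T$. Together with (8) and (9), this proves the lemma. ◀

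► **Lemma 11.** *From the output of Lemma 10, we can compute a feasible solution of cost at most $8\Pi+\Pi'+4H+136C$. It opens facilities only in territories, and at most one in each.*

**Proof.** Call $a$ *open* if $i(a)\in P_a$, and *closed* otherwise. Delete the assignments of $h$ to closed centers. Let $s_j$ be the unassigned fraction of $j$. Send $s_jx_j(P_a)$ to each center $a$, and send the rest of $s_j$ to $\delta(j)$. By Lemma 5(2), this costs at most $34C$.

Point each center at its nearest other center, breaking ties by a fixed order on unordered pairs. The only cycles are mutual pairs. Process each closed center $a$ after the closed centers pointing to it, as follows. If $a$ holds at least $\tau_a$ clients, *reopen* it with its default facility. Otherwise, move everything it holds to its nearest center, at cost at most $\tau_a\rho_a$.

A mutual pair $\{a,b\}$ of closed centers needs separate treatment. Say $\tau_b\le\tau_a$. Process $a$ and then $b$, after all other closed centers pointing to either. If neither reopens, call the pair *stranded*. In that case $b$ sends its clients to a nearest open center instead. This costs at most $\tau_b(\rho_b+\Delta)$, where $\Delta$ is the distance from $\{a,b\}$ to the open centers.

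A stranded pair received fewer than $\tau_b$ clients in total, although $X_a+X_b\ge3\tau_b/2$. Hence
$$\sum_j(1-s_j)\,x_j(P_a\cup P_b)>\tau_b/2.$$
In particular, an open center exists. For $a'\in\{a,b\}$ and an open center $o$, we have $\Delta\le c(j,a')+c(j,o)$. Multiply this by $x_j(P_{a'})h_{jo}$ and sum over $j$, $o$, $a'$ and all stranded pairs. The pairs are disjoint, so (7) gives
$$\sum_{\text{stranded}}\tau_b\Delta\le2(34C+H).$$

All clients are now at open or reopened centers, and each of these holds enough clients for its facility. This assignment to centers costs
$$H'\le3H+102C+\sum_{a\text{ closed}}\tau_a\rho_a.$$

Move the clients from each such center $b$ to its facility $i$. Those with $\delta(j)=b$ pay at most $n_bc(i,b)$ in total, which is included in the price. Any other client $j$ pays at most $\rho_b/4\le(c(j,b)+32C_j)/4$ per unit. The total cost is thus at most $\frac54H'+8C$ plus the prices of the opened facilities. The terms $\frac54\tau_a\rho_a$ are the prices of the closed centers' options, so the stated bound follows. Flow integrality gives an integral assignment of no greater cost. ◀

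**Proof of Theorem 1.** By Lemmas 9–11, Algorithm 2 returns either a violated inequality or a solution of cost at most
$$136\,\Pi+744\,C\le136\,\Phi+2172\,C.$$

For $v=1.01^s/2200$ and $s=0,1,2,\dots$, run the ellipsoid method on the LP with its objective restricted to at most $v$. Use Algorithm 2 as the oracle for (4), and stop at the first solution returned.

When $v$ is at least the LP optimum, the polytope is nonempty. The oracle then cannot return only violated inequalities, so it returns a solution within polynomially many steps. This solution costs at most $2172v$. If $s=0$, its cost is an integer below 1, hence zero. If $s>0$, the previous run failed, so $v$ is at most $1.01$ times the LP optimum. ◀

## 4 An LP-Based Algorithm for C-LUFL

Assume $L_i\le U/2$ for all $i$. Fix $(x,y,z)$ satisfying (1)–(3) and (5), which can be checked by minimum-cut computations. Let $K$ be its objective value. As in Section 3, it suffices to find a violated inequality or a solution of cost $O(K)$.

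**Algorithm 3: C-LUFL rounding**

**Step 1:** Compute a connected solution $(I_1,\sigma_1)$ that meets the lower bounds. Use Algorithm 2 and Lemma 8(2), or Lemma 8(3) if there is one center. Set $\mu'_i=\mu_i+L_i\,c(i,I_1)$.

**Step 2:** Open $I_0=\{i:y_i\ge1/16\}$ and join it to $v_0$. Apply Lemma 6 to $Y=D$ with budgets 1, and $Y'=I_0$ with budgets $U$, using $\xi=x$. Let $g$ be $\hat g$ with the exits set to zero. If $g$ is not routable, return a violated inequality.

**Step 3:** Extend this to a connected solution $(I_2,\sigma_2)$ that respects the capacity, using opening costs $\mu'$ (Lemmas 12 and 13).

**Step 4:** Combine the two solutions.

Step 1 costs $O(K)$. By (3),
$$\sum_iL_iy_i\,c(i,I_1)\le\sum_{i,j}x_{ij}\bigl(c(i,j)+c(j,\sigma_1(j))\bigr)=O(K),$$
so $\sum_i\mu'_iy_i=O(K)$. The vector $16z$ is feasible for the Steiner cut LP on $I_0\cup\{v_0\}$. Thus opening and joining $I_0$ costs $O(K)$ by [7].

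► **Lemma 12.** *If $g$ is routable, we can assign all but a fraction $e_j$ of each client $j$ to $I_0$, within capacity and at cost $O(C)$. Moreover, we obtain flows $\phi_{ji}$ to the facilities outside $I_0$ with*
$$\sum_i\phi_{ji}=e_j,\qquad\phi_{ji}\le2e_jy_i,\qquad\sum_j\phi_{ji}\le Uy_i,\qquad\sum_{j,i}c(j,i)\phi_{ji}\le3C,$$
*and $\sum_{i\in S}\phi_{ji}\le2e_jz(\partial S)$ whenever $v_0\notin S$.*

**Proof.** By Lemma 6, every flow path stays in $R$ until it takes an exit or enters a facility outside $I_0$. In the second case, its next node is $t$. Stop the path at the facility reached. The stopped paths have total cost at most $C+2C$.

If at least half of commodity $j$ takes exits, scale those paths up to value $d_j$, discard the others, and set $e_j=0$. Otherwise keep the exit paths and let the others define $\phi_{ji}$, so that $e_j>d_j/2$. Assign clients according to $g$ and to the endpoints of their exit paths. Each exit carries at most $2x=\hat g$, so the capacities hold. The bounds on $\phi$ follow from routability. ◀

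For the next lemma we use a theorem of Bang-Jensen, Frank and Jackson [4], in the polynomial-time form of Post and Swamy [15], applied to the bidirection of $z$:

> If $y\le1$ and $z(\partial S)\ge y_i$ whenever $i\in S\not\ni v_0$, then one can compute a distribution on polynomially many trees through $v_0$, with expected length at most $2Z$, that contains each $i$ with probability at least $y_i$.

► **Lemma 13.** *The demands $e_j$ can be served within capacity by facilities outside $I_0$ that are joined to $v_0$. The total cost, with opening costs $\mu'$, is $O(K)$.*

**Proof.** Let $\Lambda=\sum_je_j$, which we may assume is positive. Apply Lemma 8(3), with costs $\mu'$, to the clients with $e_j>0$ and the fractional solution $(\phi_{ji}/e_j,2y,2z)$. At cost $O(K)$, this moves the demand to *hubs* outside $I_0$ that lie on a tree $T_0$ through $v_0$.

Regard each flow $\phi_{ji}$ as starting at the hub of $j$, and let $\Gamma$ be the total transport cost of these flows. The triangle inequality gives $\Gamma=O(K)$. Lemma 8(1) gives $\Gamma\le\Lambda(c(T_0)+2Z)$. Therefore
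$$(M/B)\,\Gamma=O(K)\qquad\text{for every positive }B\ge\min\{M,\Lambda\}/40.\tag{10}$$

**Case 1: $M\le U$ or $\Lambda\le20U$.** Transport the hub demands to facilities outside $I_0$, allowing $U/2$ units at each. Let the unit cost from $h$ to $i$ be
$$c(h,i)+\tfrac2U\bigl(\mu'_i+Mc(h,i)\bigr).$$
The flow $\phi$ is feasible and costs $O(K)$, by (10) with $B=U$.

At an optimal vertex, each hub supplies at most one facility that is not full. Otherwise its flow could be shifted between two such facilities in either direction. Keep that amount, at most $U/2$, at the hub itself. Open each full facility and join it to its nearest supplying hub. The unit costs pay for this, and no load exceeds $U$.

**Case 2: $M>U$ and $\Lambda>20U$.** Here the hubs serve only as collection points. Let
$$k=\lfloor\min\{M,\Lambda/20\}/U\rfloor,\qquad B=kU,\qquad\gamma=M/B\ge1.$$
Then $k\ge1$, and (10) applies to $B$. We open facilities in blocks of $k$.

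*Segments.* Take the distribution of trees described above. By splitting trees into copies, mark facilities so that $i$ is marked with probability exactly $\sum_j\phi_{ji}/U\le y_i$. Each facility requires at most one split. Distribute the flow into $i$ so that each marked occurrence in a tree of probability $\pi$ carries $\pi U$.

In each tree, list the marked facilities in depth-first order and cut the list into *segments* of $2k$ facilities. Drop the incomplete last piece. This drops at most $2B$ flow in total.

For a segment $s$, let $\pi_s$ be the probability of its tree. Let $\ell_s$ be the length of the path through its facilities, and let $c(h,s)$ be the distance from $h$ to the nearest of them. Define the unit cost
$$\kappa(h,s)=\gamma\bigl(c(h,s)+\ell_s\bigr)+\mu'(s)/B.$$
We have $\sum_s\pi_s\ell_s\le4Z$ and $\sum_s\pi_s\mu'(s)\le\sum_i\mu'_iy_i$.

*Making supplies multiples of $B$.* Scale the remaining flow to total value $B\lceil\Lambda/B\rceil$. Since $\Lambda\ge20B$, the factor lies in $[1,2]$. Segment $s$ now carries at most $4\pi_sB$.

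Order the hubs depth-first in $T_0$, and round the prefix sums of their outflows down to multiples of $B$. The total outflow of each subtree changes by less than $B$. We can thus transfer flow between hubs, at transport cost at most $B\,c(T_0)$, so that every hub *owns* a multiple of $B$ units. The actual demand can be moved at cost at most $3B\,c(T_0)=O(K)$ so that no hub has more demand than it owns.

Let $\Psi$ be the total $\kappa$-cost of the owned flow. By (10), initially
$$\Psi\le2\gamma\Gamma+Mc(T_0)+4\sum_s\pi_s\bigl(M\ell_s+\mu'(s)\bigr)=O(K).$$

*Opening blocks.* While owned flow remains, choose a pair $(h,s)$ with positive flow and least unit cost $\kappa$, and do the following.

1. Open $k$ unopened facilities of $s$, join them to $h$, and use them for up to $B$ units of the demand at $h$. This costs at most $2B\kappa$.
2. Release $B$ units of flow owned by $h$. For now they stay on their segments.
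3. For each newly opened facility $i$ and each segment $s'\ni i$, delete $4\pi_{s'}U$ flow from $s'$, or all its flow if less remains.
4. Give the owner of each deleted owned unit a surviving released unit. Discard the other released units.

The flow on a segment never increases, and it is zero once $k$ of its facilities are open. So item 1 is always possible. Item 3 deletes at most $4Uy_i\le U/4$ for each $i$, hence at most $B/4$ in total. So item 4 is possible, and every hub again owns a multiple of $B$.

Suppose $h'$ loses a unit on $s'$ and receives one on $s''$. Since $s$ and $s'$ share a facility, $\gamma c(h',h)\le\kappa(h',s')+\kappa$. Hence
$$\kappa(h',s'')\le\kappa(h',s')+\kappa(h,s'')+\kappa.$$
At most $B/4$ released units are reused, and each raises $\Psi$ by at most $\kappa$. At least $3B/4$ released units disappear, and each lowers $\Psi$ by at least $\kappa$. So $\Psi$ falls by at least $B\kappa/2$ per iteration. The $\lceil\Lambda/B\rceil$ iterations therefore cost at most four times the initial value of $\Psi$. ◀

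**Proof of Theorem 2.** Lemmas 12 and 13, with flow integrality, give $(I_2,\sigma_2)$ of cost $O(K)$ under $\mu'$. All trees bought contain $v_0$, so their union joins $I_1\cup I_2$.

Give each facility $U$ slots, and truncate $\sigma_1$ to at most $U$ clients per facility. View this and $\sigma_2$ as matchings of clients to slots, and augment the first along the second. This assigns every client, uses only edges of the two matchings, and empties no slot. Each $s\in I_1$ now has load in $[L_s,U]$.

Take in turn each $i\in I_2\setminus I_1$ with load below $L_i$, and let $s$ be its nearest facility in $I_1$. If their combined load is at most $U$, move the clients of $i$ to $s$ and close $i$. Otherwise, move clients from $s$ until $i$ has $L_i$ of them. Then $s$ keeps more than $U-L_i\ge L_s$ clients.

Either operation costs at most $L_ic(i,I_1)$, which is included in $\mu'_i$. All bounds now hold, and the cost is $O(K)$. The ellipsoid argument of Section 3 completes the proof. ◀

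## 5 Conclusion

The condition $L_i\le U/2$ is used only when combining the two solutions. Our argument does not remove violations when a lower bound is close to the capacity. In that regime, a group of clients can be too large for one facility and too small for two. We leave open whether a similar relaxation has constant gap for arbitrary two-sided bounds, and whether constraint (4) can be separated exactly in polynomial time.

## A Deferred Proofs

**Proof of Lemma 4.** Take a feasible integer solution. Constraints (1)–(3) and (5) clearly hold.

Consider a plan. If facility $i$ serves witness $a$, then at least $\tau_a-r_{ia}=\min\{\tau_a,q_{ia}\}$ clients are served in $P_a$. Send one unit from $a$ to each of exactly that many such clients, and send $r_{ia}$ on the relief arc $(a,i)$. Saturate all arcs from clients to witnesses, and send any excess at a client to $t$. A client receives at most one unit, so its excess fits on its sink arc.

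Each witness now has net supply $d_a$, and each client has nonnegative net supply. Decompose the flow and keep the paths starting at witnesses. Only relief arcs with $x_{ib}=1$ are used, so the per-commodity bounds hold.

For a preassignment, saturate all arcs between clients and facilities, and send any excess at a facility to $t$. Keep the paths starting at clients. They reach $t$ through open facilities. Every set $S\not\ni v_0$ containing an open facility has $z(\partial S)\ge1$, so the preassignment is routable.

In both cases, routability is the feasibility of a linear system of polynomial size. The cut conditions for commodity $j$ are expressed by an auxiliary flow to $v_0$ with supplies $\phi_{ji}$ and capacities $d_jz$. For fixed integral $g$, the system is linear in $(x,y,z)$ and the flows. There are finitely many integral plans and preassignments, so the feasible regions are polytopes.

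Now fix $(x,y,z)$ and all the data other than $g$. The system is then linear in $g$ and the flows, so the routable vectors $g$ form a convex set. The allowed vectors $g$ form an integral bipartite matching polytope. We can therefore write a non-routable $g$ as a convex combination of polynomially many integral ones, and at least one of them is not routable. A basic Farkas certificate for its system gives the required inequality. ◀

**Proof of Lemma 7.** Let $W=\sum_of_ow_o$. Split the flow of each demand $a$ into halves $\phi^+_a$ and $\phi^-_a$ at a median capacity $m_a$. Thus $\phi_a^+$ uses sites with $u_o\ge m_a$, and $\phi_a^-$ uses sites with $u_o\le m_a$. Let $T^+$ and $T^-$ be their total transport costs. Call $o$ *eligible* for $a$ if $u_o\ge m_a$.

*First stage.* We run the primal-dual method of [11] with eligibility restrictions, as in priority facility location [14]. Raise all values $\alpha_a$ uniformly from zero. Demand $a$ contributes $e_a\max\{\alpha_a-c(a,o),0\}$ to each eligible site $o$. A site is *tight* when its contributions reach $f_o$. Freeze $a$ once $\alpha_a\ge c(a,o)$ for some tight eligible site. No site is overpaid, and $2\phi^+_{ao}\le4e_aw_o$, so
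$$Q:=\sum_ae_a\alpha_a=\sum_{a,o}2\phi^+_{ao}\alpha_a\le2T^++4W.$$

Scan the tight sites by nonincreasing capacity. Open each one that shares no positive contributor with a site already opened. The opening cost is at most $Q$.

Suppose site $o$ froze $a$ but was not opened. Then $o$ shares a positive contributor $a'$ with an open site $o'$ that has $u_{o'}\ge u_o$. Demand $a'$ froze no later than $o$ became tight, so $\alpha_{a'}\le\alpha_a$ and $c(a,o')\le3\alpha_a$. We can thus move every demand $a$ to an open site of capacity at least $m_a$, at total cost at most $3Q$.

*Second stage.* Transport the demand gathered at each open site $o$ to sites $o'$ with $u_{o'}\le u_o$. Allow $u_{o'}/2$ units at $o'$, at unit cost $c(o,o')+2f_{o'}/u_{o'}$. Since $w\le1/4$, the flows $2\phi^-$ give a feasible solution. Its cost is at most $3Q+2T^-+4W$.

Take an optimal vertex. Each source $o$ supplies at most one site that is not full, since otherwise its flow could be shifted in both directions. Keep that amount, at most $u_o/2$, at $o$. Open the full sites, whose costs are covered by the unit costs.

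Each site uses at most half its capacity for retained demand and half for transported demand. The total cost is at most
$$7Q+2T^-+4W\le32W+14(T^++T^-).\qquad◀$$

**Proof of Lemma 8.** For part 1, let $S_\theta=\{v:c(v_0,v)>\theta\}$. Then
$$\sum_ix_{ij}c(v_0,i)=\int_0^\infty x_j(S_\theta)\,d\theta\le\int_0^\infty z(\partial S_\theta)\,d\theta\le Z.$$

For part 2, contract the ball of radius $\rho_a/4$ around each center $a$. Every cut separating two contracted balls has a ball on the side without $v_0$. Its $z$-value is thus at least $7/8$. By [7], the balls can be joined at length $O(Z)$ in the contracted graph.

A direct passage between the balls of $a$ and $b$ has length at least $c(a,b)/2$. So contraction shrinks distances between centers by a factor of at most 2, and a minimum spanning tree $T$ on $A$ has length $O(Z)$. Attaching the chosen facilities adds at most $\sum_a\rho_a/4\le c(T)/2$. By part 1, attaching $v_0$ to any center $a$ adds at most $Z+C_a\le Z+c(T)$.

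For part 3, move each client $j$ to $\delta(j)$, at total cost at most $32\sum_je_jC_j$. Let $N_a$ be the weight gathered at $a$. Then $\sum_aN_aC_a\le\sum_je_jC_j$.

If $|A|\ge2$, open in each $P_a$ the facility in the support of $x_a$ that minimizes $\mu_i+N_ac(a,i)$. Since $x_a(P_a)\ge7/8$, averaging and part 2 give the bound. If $A=\{a\}$, open the facility in the support of $x_a$ that minimizes $\mu_i+N_ac(a,i)+Mc(v_0,i)$. Averaging and part 1 give the bound. ◀
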